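# A Short Proof of the High-Dimensional Approximation for Human-AI Product Recommendation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the recommendation model of Dong, Jhunjhunwala and Kanoria. A user with uniformly distributed preferences on the unit sphere in $\mathbb R^d$ sends a costly von Mises-Fisher message, and then pays to search through independent samples from an agent's posterior. Their main theorem states that a deterministic optimization problem yields a strategy whose payoff is within $O(1/\sqrt d)$ of the optimum. We give a short, self-contained proof that uses no large deviation principle and no asymptotic evaluation of integrals. The key observation is that every exponential tilt of the posterior has variance at most $1/d$ in each direction, which makes the textbook upper bound on an expected maximum accurate to within $6/\sqrt d$. With the number of recommendations rounded down to an integer, the payoff loss is at most $22/\sqrt d$ for every $d\ge2$ and all positive cost parameters.

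## 1 Introduction

A customer who shops with an AI agent can spend effort in two ways: describing the desired product more carefully, or inspecting more of the agent's suggestions. Dong et al. [2025] price both kinds of effort in units of information and ask how they should be combined. Their Theorem 2.1 replaces this stochastic design problem by a deterministic one, at a loss of $O(1/\sqrt d)$ when products have $d$ features.

The difficult part of the theorem is to estimate the expected utility of the best among exponentially many recommendations. The existing approach describes each recommendation by two scalar coordinates and studies their joint large deviations. We work instead with the moment generating function of the utility itself. Tilting a von Mises-Fisher (vMF) distribution in any direction gives another vMF distribution, so only the mean and covariance of this family are needed. Both come from one integration by parts, which also controls the communication cost. The resulting error bound is explicit and does not depend on the costs.

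**Related Work:** Dong et al. [2025] outline a large deviation proof, and the only detailed treatment we know is their longer paper [Dong et al., 2026]. There, the tail of the utility is expressed as an integral over a planar region and estimated from both sides, with a local analysis near the constrained minimizer of the rate function for the lower bound. We keep their deterministic problem, and their idea of replacing the random alignment between message and preference by its typical value. We do not address the further results of the longer paper, such as those on other sampling schemes.

Our tools are classical. The upper bound in Lemma 2.4 is the standard maximal inequality [Boucheron et al., 2013, Section 2.5]. Its converse uses Cramér's change of measure [Dembo and Zeitouni, 1998, Section 2.2], made quantitative by Chebyshev's inequality as in Shannon et al. [1967]. Describing the best match in a random list through a conditional moment generating function is standard in rate-distortion theory [Dembo and Kontoyiannis, 2002]. The inequalities in Eq. (4) are known bounds on ratios of Bessel functions [Amos, 1974, Hornik and Grün, 2013]. Our contribution is to combine these ideas into a short proof, and we derive each of the estimates we use.

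## 2 Modeling the interaction and approximating the optimal strategy

We recall the model of Dong et al. [2025]. Let $d\ge2$, and let $p$ be the uniform probability measure on the unit sphere $\mathcal S^{d-1}\subset\mathbb R^d$. The user's preference is $\mathbf h\sim p$.

**Communication:** The user picks a precision $\kappa\ge0$ and sends a message $\mathbf m\in\mathcal S^{d-1}$ with density proportional to $e^{\kappa\langle\mathbf h,\mathbf m\rangle}$. By Bayes' rule, the posterior $q_\kappa(\mathbf h|\mathbf m)$ is also proportional to $e^{\kappa\langle\mathbf h,\mathbf m\rangle}$.

**Recommendation and Selection:** The agent draws $n\ge1$ products from the posterior, so that, given $\mathbf m$, the vectors $\mathbf h,\boldsymbol\theta_1,\dots,\boldsymbol\theta_n$ are i.i.d. The user takes the best product, which has expected utility $U(\kappa,n):=\mathbb E\max_i\langle\mathbf h,\boldsymbol\theta_i\rangle$. By rotational symmetry, we may treat $\mathbf m$ as fixed.

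**Objective:** For cost parameters $\lambda_s,\lambda_c>0$, the payoff is

$$\mathcal P(\kappa,n):=U(\kappa,n)-\lambda_s\log n-\lambda_cD_{\rm KL}\big(q_\kappa(\cdot|\mathbf m)\,\|\,p\big).$$

### 2.1 Main Result

For $\rho\in[0,1)$, $\alpha\ge0$ and $w,x\in(-1,1)$, define $H(\rho):=-\frac12\log(1-\rho^2)$ and

$$I_\rho(w,x):=\frac{\rho(w-\rho)}{1-\rho^2}+\frac12\log(1-w^2)+\frac12\log(1-x^2)+H(\rho),$$

$$f(\rho,\alpha):=\max_{w,x}\Big\{\rho w+\sqrt{1-\rho^2}\sqrt{1-w^2}\,x\ :\ I_\rho(w,x)=-\alpha\Big\}.$$

With $c_s:=d\lambda_s$ and $c_c:=d\lambda_c$, the deterministic problem of Dong et al. [2025] is

$$\mathrm{OPT}:=\max_{\rho,\alpha}\ \big\{f(\rho,\alpha)-c_s\alpha-c_cH(\rho)\big\}.\tag{1}$$

**Theorem 2.1.** *Let $d\ge2$ and $\lambda_s,\lambda_c>0$. Let $(\tilde\rho,\tilde\alpha)$ solve Eq. (1), and set $\tilde\kappa=\frac{\tilde\rho}{1-\tilde\rho^2}d$ and $\tilde n=\lfloor e^{\tilde\alpha d}\rfloor$. Then*

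$$\mathrm{OPT}-\frac{15}{\sqrt d}\ \le\ \mathcal P(\tilde\kappa,\tilde n)\ \le\ \sup_{\kappa,n}\mathcal P(\kappa,n)\ \le\ \mathrm{OPT}+\frac7{\sqrt d}.$$

*In particular, every maximizer $(\kappa^*,n^*)$ of $\mathcal P$ satisfies $|\mathcal P(\kappa^*,n^*)-\mathcal P(\tilde\kappa,\tilde n)|\le22/\sqrt d$.*

The original statement writes $\tilde n=e^{\tilde\alpha d}$ and leaves the rounding implicit. Since $U$ is nondecreasing in $n$, rounding up instead would add at most $(c_s\log2)/d$ to the loss.

The main step is the following uniform approximation of the utility.

**Proposition 2.2.** *Let $d\ge2$, $\rho\in[0,1)$ and $\alpha\ge0$. For $\kappa=\frac{\rho}{1-\rho^2}d$ and $n=\lfloor e^{\alpha d}\rfloor$,*

$$f(\rho,\alpha)-\frac{11}{\sqrt d}\ \le\ U(\kappa,n)\ \le\ f(\rho,\alpha)+\frac5{\sqrt d}.$$

We first bound the moments of a vMF distribution (Lemma 2.3). We then approximate an expected maximum by an infimum over one tilting parameter (Lemma 2.4), and write $f$ as an infimum of the same form (Lemma 2.5). The proposition follows by comparing the two infima term by term.

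### 2.2 Proof of the Main Result

For $s\ge0$ and any unit vector $\mathbf m$, let

$$g(s):=\frac1d\log\int e^{sd\langle\mathbf m,\boldsymbol\theta\rangle}\,p(\mathrm d\boldsymbol\theta),\qquad \phi(s):=\max_{0\le r<1}\{sr-H(r)\}.$$

Both functions vanish at $0$. The maximizer $r(s)$ in the definition of $\phi$ solves $s=r/(1-r^2)$. It increases smoothly from $0$ towards $1$, and $\phi'(s)=r(s)$. In particular, $\phi$ is $1$-Lipschitz.

For $\mathbf v\in\mathbb R^d$, let $\mu_{\mathbf v}$ be the vMF distribution with density $\exp\big(d\langle\mathbf v,\boldsymbol\theta\rangle-d\,g(\|\mathbf v\|)\big)$ with respect to $p$. When $\kappa=sd$, the posterior is $\mu_{s\mathbf m}$, under which $\langle\mathbf m,\boldsymbol\theta\rangle$ has mean $g'(s)$ and variance $g''(s)/d$. Therefore

$$\mathcal P(\kappa,n)=U(\kappa,n)-c_s\frac{\log n}{d}-c_cK(s),\qquad K(s):=sg'(s)-g(s).\tag{2}$$

**Moments of the posterior:** The first lemma contains all the estimates we need on the sphere.

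**Lemma 2.3.** *Let $s\ge0$, $\rho=r(s)$ and $\boldsymbol\theta\sim\mu_{s\mathbf m}$. Then*

*(i) $\operatorname{Var}\langle\mathbf e,\boldsymbol\theta\rangle\le1/d$ for every unit vector $\mathbf e$;*

*(ii) $0\le g'(s)-\phi'(s)\le1/d$;*

*(iii) $(1-1/d)H(\rho)\le K(s)\le(1+4/d)H(\rho)$.*

*Proof.* By continuity, we may assume $s>0$. Put $\kappa=sd$, $W=\langle\mathbf m,\boldsymbol\theta\rangle$ and $a=g'(s)=\mathbb EW\in(0,1)$. Primes denote derivatives in $s$.

(i) The density of $W$ is proportional to $e^{\kappa w}(1-w^2)^{(d-3)/2}$. The derivative in $w$ of $e^{\kappa w}(1-w^2)^{(d-1)/2}$ integrates to zero over $[-1,1]$, which gives

$$\frac{1-\mathbb EW^2}{d-1}=\frac{a}{sd}.\tag{3}$$

Given $|W|$, the conditional mean of $W$ is $|W|\tanh(\kappa|W|)$. Two increasing functions of $|W|$ have nonnegative covariance, so

$$(\mathbb EW^2)'=d\operatorname{Cov}(W^2,W)=d\operatorname{Cov}\big(W^2,|W|\tanh(\kappa|W|)\big)\ge0.$$

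By Eq. (3), $a/s$ is thus nonincreasing. It tends to $1$ as $s\downarrow0$, because $\mathbb EW^2=1/d$ under $p$. Together with $a'=d\operatorname{Var}W$, this shows that $0\le a'\le a/s\le1$.

By symmetry about $\mathbf m$, the covariance matrix of $\boldsymbol\theta$ has eigenvalue $a'/d$ along $\mathbf m$, and its eigenvalue on $\mathbf m^\perp$ is the quantity in Eq. (3). Both are at most $1/d$.

(ii) Substituting $\mathbb EW^2=a^2+a'/d$ in Eq. (3) gives $s(1-a^2)=(1-1/d)a+sa'/d$. Since $0\le sa'\le a$,

$$(1-1/d)\,a\le s(1-a^2)\le a.\tag{4}$$

Using $\rho=s(1-\rho^2)$, we get $(a-\rho)\big(1+s(a+\rho)\big)=a-s(1-a^2)\in[0,a/d]$. As $1+s\rho=1/(1-\rho^2)$, it follows that

$$0\le a-\rho\le\frac{a(1-\rho^2)}d\le\frac1d.\tag{5}$$

(iii) By Eq. (4), $K'=sa'\ge(1-1/d)\frac{aa'}{1-a^2}$. Integrating from $0$ gives $K(s)\ge(1-1/d)H(a)\ge(1-1/d)H(\rho)$. For the upper bound, (ii) implies $g\ge\phi$, so Eq. (5) yields

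$$K(s)\le sa-\phi(s)=H(\rho)+s(a-\rho)\le H(\rho)+a\rho/d.$$

Finally, Eq. (5) and $d\ge2$ give $a\le2\rho$, so $a\rho\le2\rho^2\le4H(\rho)$. ∎

**The best of $n$ samples:** A variance bound that holds under all tilts determines the expected maximum up to an error independent of $n$.

**Lemma 2.4.** *Let $X$ be a bounded random variable, and suppose that $\psi(t):=\log\mathbb Ee^{tX}$ satisfies $\psi''\le\sigma^2$ on $[0,\infty)$, where $\sigma>0$. Let $\ell\ge0$, and let $M$ be the maximum of $n=\lfloor e^\ell\rfloor$ independent copies of $X$. Then*

$$B-6\sigma\le\mathbb EM\le B,\qquad\text{where}\quad B:=\inf_{t>0}\frac{\ell+\psi(t)}t.$$

*Proof.* The upper bound follows from $e^{t\mathbb EM}\le\mathbb Ee^{tM}\le ne^{\psi(t)}$.

For the lower bound, put $b=B-4\sigma$ and consider any $y$ with $\mathbb EX\le y\le b$. Letting $t\to\infty$ in the definition of $B$ shows that $B\le\sup_{t\ge0}\psi'(t)$. Since $\psi'(0)=\mathbb EX<y+2\sigma<B$, some $t>0$ satisfies $\psi'(t)=y+2\sigma$. Moreover $t\ge2/\sigma$, because $\psi''\le\sigma^2$.

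Under the tilted law $\mathrm d\mathbb P_t=e^{tX-\psi(t)}\mathrm d\mathbb P$, the variable $X$ has mean $y+2\sigma$ and variance $\psi''(t)\le\sigma^2$. Write $G=\mathbb P(X>y)$. Chebyshev's inequality and $\psi(t)\ge tB-\ell$ give

$$\tfrac34\le\mathbb P_t(y<X<y+4\sigma)\le e^{t(y+4\sigma)-\psi(t)}G\le e^{-t(b-y)}e^\ell G.$$

The binomial probability $(n+1)G(1-G)^n$ is at most $1$, and $n+1\ge e^\ell$. Hence

$$\mathbb P(M\le y)=(1-G)^n\le\frac1{e^\ell G}\le\tfrac43e^{-2(b-y)/\sigma}.$$

For $y<\mathbb EX$, we use $\mathbb P(M\le y)\le\mathbb P(X\le y)$ instead. Integrating the two bounds,

$$b-\mathbb EM\le\int_{-\infty}^b\mathbb P(M\le y)\,\mathrm dy\le\mathbb E(\mathbb EX-X)_++\tfrac23\sigma\le2\sigma,$$

where the last step uses $\operatorname{Var}X=\psi''(0)\le\sigma^2$. ∎

**The deterministic problem:** The function $f$ is an infimum of the same form as $B$. This is an instance of Lagrangian duality, which we verify directly.

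**Lemma 2.5.** *Let $\rho\in[0,1)$, $\alpha\ge0$, $s=\rho/(1-\rho^2)$ and $R_t(w):=\sqrt{s^2+2stw+t^2}$. The maximum defining $f(\rho,\alpha)$ is attained, is at most $1$, and equals*

$$f(\rho,\alpha)=\inf_{t>0}\frac{\alpha+\phi(R_t(\rho))-\phi(s)}t.\tag{6}$$

*Proof.* The substitution $\mathbf z=(w,\sqrt{1-w^2}\,x)$ maps $(-1,1)^2$ bijectively onto the open unit disc, and $1-\|\mathbf z\|^2=(1-w^2)(1-x^2)$. With $\mathbf u=(\rho,\sqrt{1-\rho^2})$, the objective becomes $\langle\mathbf u,\mathbf z\rangle\le1$. The constraint function becomes $I_\rho(\mathbf z)=sz_1-H(\|\mathbf z\|)-\phi(s)$.

For $t\ge0$, the vector $\mathbf v_t=(s,0)+t\mathbf u$ has length $R_t(\rho)$. By Cauchy-Schwarz and the definition of $\phi$,

$$t\langle\mathbf u,\mathbf z\rangle+I_\rho(\mathbf z)=\langle\mathbf v_t,\mathbf z\rangle-H(\|\mathbf z\|)-\phi(s)\le\phi(R_t(\rho))-\phi(s).\tag{7}$$

So no feasible $\mathbf z$ has an objective value above the infimum in Eq. (6).

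Equality holds in Eq. (7) at $\mathbf z_t=\big(1-r(\|\mathbf v_t\|)^2\big)\mathbf v_t$, which has length $r(\|\mathbf v_t\|)$. The function $t\mapsto I_\rho(\mathbf z_t)$ is continuous, vanishes at $0$, and tends to $-\infty$ because $\|\mathbf z_t\|\to1$. If $\alpha>0$, some $\mathbf z_t$ with $t>0$ is therefore feasible, and its objective value equals the ratio in Eq. (6) at that $t$.

If $\alpha=0$, then $\mathbf z_0$ is feasible. Eq. (7) at $t=0$ shows that $I_\rho\le0$, so the ratio in Eq. (6) is at most $\langle\mathbf u,\mathbf z_t\rangle$. This tends to $\langle\mathbf u,\mathbf z_0\rangle$ as $t\downarrow0$. ∎

**Proof of Proposition 2.2:** Put $s=\kappa/d$, condition on $\mathbf h$, and let $W=\langle\mathbf m,\mathbf h\rangle$. The utilities are then independent copies of $X=\langle\mathbf h,\boldsymbol\theta\rangle$, where $\boldsymbol\theta\sim\mu_{s\mathbf m}$. Tilting this law by $e^{tdX}$ gives $\mu_{s\mathbf m+t\mathbf h}$, and $\|s\mathbf m+t\mathbf h\|=R_t(W)$. Thus

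$$\psi(td)=d\big[g(R_t(W))-g(s)\big],$$

and Lemma 2.3(i), applied to the tilted law, gives $\psi''\le1/d$. By Lemma 2.4 with $\ell=\alpha d$,

$$B(W)-\frac6{\sqrt d}\le\mathbb E\Big[\max_i\langle\mathbf h,\boldsymbol\theta_i\rangle\,\Big|\,\mathbf h\Big]\le B(W),\qquad B(W):=\inf_{t>0}\frac{\alpha+g(R_t(W))-g(s)}t.$$

Two replacements turn this ratio into the one in Eq. (6). First, replacing $g$ by $\phi$ changes it by at most $1/d$, because $|R_t(W)-s|\le t$ and $g-\phi$ is $(1/d)$-Lipschitz by Lemma 2.3(ii). Next, replacing $W$ by $\rho$ changes it by at most $2|W-\rho|$, because $\phi$ is $1$-Lipschitz and $R_t(\rho)\ge s$ gives

$$|R_t(W)-R_t(\rho)|=\frac{2st\,|W-\rho|}{R_t(W)+R_t(\rho)}\le2t\,|W-\rho|.$$

Neither error depends on $t$, so $|B(W)-f(\rho,\alpha)|\le1/d+2|W-\rho|$. Since $\mathbf h\sim\mu_{s\mathbf m}$, Lemma 2.3(i) and (ii) give $\mathbb E|W-\rho|\le1/\sqrt d+1/d$. Hence $\mathbb E|B(W)-f(\rho,\alpha)|\le5/\sqrt d$, and averaging over $\mathbf h$ completes the proof. ∎

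**Proof of Theorem 2.1:** Since $f(0,0)=0$, we have $\mathrm{OPT}\ge0$. As $f\le1$, this forces $c_cH(\tilde\rho)\le1$. We apply Proposition 2.2, Lemma 2.3(iii) and $\log\tilde n\le\tilde\alpha d$ in Eq. (2) to get

$$\mathcal P(\tilde\kappa,\tilde n)\ge f(\tilde\rho,\tilde\alpha)-\frac{11}{\sqrt d}-c_s\tilde\alpha-c_cH(\tilde\rho)-\frac4d\ge\mathrm{OPT}-\frac{15}{\sqrt d}.$$

For the upper bound, take any $(\kappa,n)$, and set $s=\kappa/d$, $\rho=r(s)$ and $\alpha=(\log n)/d$. Because $\mathrm{OPT}\ge0$, we may assume $\mathcal P(\kappa,n)\ge0$. Then $c_cK(s)\le U(\kappa,n)\le1$, so Lemma 2.3(iii) gives $c_cH(\rho)\le c_cK(s)+1/(d-1)$. By Proposition 2.2,

$$\mathcal P(\kappa,n)\le f(\rho,\alpha)+\frac5{\sqrt d}-c_s\alpha-c_cH(\rho)+\frac1{d-1}\le\mathrm{OPT}+\frac7{\sqrt d}.\qquad∎$$

## 3 Main Insights

**A variance bound replaces the tail asymptotics:** The large deviation route has to control a two-dimensional density, its normalizing constant, and the mass it places near the boundary of a rare event. Here, one application of Chebyshev's inequality takes the place of that analysis. Moving the threshold by $O(1/\sqrt d)$ absorbs the whole loss in the change of measure, so no polynomial prefactor needs to be estimated. The comparison with $f$ is made at each value of $t$, so we also need no smoothness of $f$ and no information on where its maximizer lies.

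**One bound covers all cost regimes:** Proposition 2.2 is uniform over $\rho\in[0,1)$ and $\alpha\ge0$, including the pure search case $\rho=0$ and the pure communication case $\alpha=0$. The positive costs in Theorem 2.1 may therefore depend on $d$ in any way. The same guarantee holds in the balanced, search-only, communication-only, non-operational and frictionless regimes of Dong et al. [2025]. As in their theorem, the guarantee concerns payoffs, and it does not bound the distance between $(\tilde\kappa,\tilde n)$ and $(\kappa^*,n^*)$. We have not optimized the constants.
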